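# Sparse Recurrent Networks for Time Series: Minimax Rates and the Cost of Discarding Irrelevant Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse recurrent neural networks (RNNs) are used to fit nonlinear autoregressions, select their order and construct prediction intervals. Zhang, Sun and Liang (2023) developed a theory for these tasks with a fixed order and window. We determine what remains possible when both may grow. Suppose that the series has order $R$, its regression function is well approximated by an RNN with $r$ connections and depth $H$, and the trained forecaster reads $M\ge R$ lags. If $M\ge\log n$ and $r/H$ grows polynomially in the sample size $n$, the minimax integrated squared Hellinger risk is of order
$$
\min\Big\{1,\ \frac{r(R+H)\log n}{n}\cdot\frac{M}{M-R+1}\Big\}.
$$
The lower bound already holds for one-dependent series. Thus lags on which the regression function does not depend reduce the risk by a factor as large as $R$, and correct order selection forfeits this gain. With only the $R$ relevant lags, the mixture Gaussian posterior is rate optimal, but neither consistency nor short valid prediction intervals are possible once $R\gg\sqrt n$. With $2R$ lags, both are possible for orders nearly as large as $n/r$.

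## 1 Introduction

Sparsity has made it possible to treat deep networks as statistical models, with guarantees for estimation, variable selection and uncertainty quantification [2]. Zhang, Sun and Liang [1] brought this theory to time series. For an exponentially $\alpha$-mixing autoregression, they obtain the squared posterior contraction rate $rH\log n/n$ for a sparse RNN of polynomial width. They use the fitted network to select the autoregressive order, and they build prediction intervals from a network that is trained offline and reads the last $R$ observations.

Neither the order nor the window length appears in this rate. Both are described as much smaller than $n$, and both are constants in the proofs. However, long memory is a main reason for using an RNN. It is therefore natural to ask how large the order can be, and whether one should discard the lags beyond it.

This paper answers both questions through matching minimax bounds. A forecaster that reads exactly $R$ lags pays a price quadratic in $R$, while one that reads $2R$ lags pays a linear price.

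The reason is that a rare pattern stays in the window for about $R$ steps. During that time, the conditional mean may depend on a bit of the weights that the training data never revealed. A forecaster with additional lags can examine its recent errors and learn the bit. A forecaster with $R$ lags cannot, because in our example any $R$ consecutive observations are i.i.d. whatever the weights. The example is also one-dependent, so a faster mixing rate would not remove the difficulty.

## 2 Related Works

**Statistical theory of RNNs.** Koiran and Sontag [3] showed that the VC dimension of an RNN can grow linearly with the input length. Fathollah Pour and Ashtiani [4] derived a corresponding sample complexity bound for i.i.d. sequences. Recent optimal regression rates for RNNs keep the length fixed [5, 6]. Our networks store data using the encoding of Siegelmann and Sontag [7] and retrieve it by bit extraction as in [8]. These techniques account for the factor $r(R+H)\log(r/H)$ in our lower bound. The factor $M/(M-R+1)$, and its occurrence under one-dependence, are the contributions of this paper.

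**Context length and order selection.** The closest work is that of Butera et al. [9]. They show that a model shared by several different autoregressions needs a window longer than their order to identify which process it is observing. We consider one ergodic series and determine the finite-sample value of each additional lag. Mohri et al. [10] use sources with identical window laws to prove regret lower bounds for bounded contexts. Yang [11] showed that consistent model selection conflicts with minimax estimation because the true model is uncertain. In our setting, the loss occurs even when the true order is known.

**Prediction under dependence.** Han et al. [12, 13] bound the risk of predicting the next value from an entire trajectory by averaging Bayesian predictors, following [14]. Our optimal forecaster combines that idea with independent blocks [15]. We also use the unseen-point argument of [16] and the square-root likelihood martingale of [17]. Stationary sequences with extensive partial independence have a long history; see [18].

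## 3 Limits of Sparse Deep Learning for Time Series: Theory

Write $y_{a:b}=(y_a,\dots,y_b)$ and $x_t=y_{t-R:t-1}$. The data are $D_n=y_{1-R:n}$. Let $\alpha_k$ be the strong mixing coefficient between $\sigma(y_t:t\le0)$ and $\sigma(y_t:t\ge k)$. The series is *one-dependent* if $\alpha_2=0$.

Fix $F\ge1$, $C_0\ge1$, $c_0>0$ and $C_1\ge8$. The positive constants $c,C$ depend only on these and may change between occurrences. Throughout, $n\ge C$, $2\le R\le M\le n$, and $r,H\le n$.

**Assumption 3.1.** The series is strictly stationary, satisfies $\alpha_k\le C_0e^{-c_0(k-1)}$, and follows
$$
y_t=\mu^*(x_t)+\eta_t,\qquad |\mu^*|\le F,
$$
where $\eta_t\sim N(0,1)$ is independent of the past.

As in [1], an RNN reads the coordinates $z^0_1,\dots,z^0_R$ of $x$ and computes
$$
z_u^h=\psi^h(w^hz_u^{h-1}+v^hz^h_{u-1}+b^h),\quad 1\le h<H,\qquad \mu_\beta(x)=w^Hz_R^{H-1}+b^H,
$$
with $z_0^h=0$. We take $\psi^1=\tanh$ and ReLU in the other layers, as [1] permits. The hidden layers have a common width between $r$ and $n$. The vector $\beta$ collects all $K\le3n^3$ weights and biases.

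**Assumption 3.2.** Some $\beta^*$ with at most $r$ nonzero entries and $\|\beta^*\|_\infty\le E_n:=n^{C_1}$ satisfies $\mathbb E(\mu_{\beta^*}(x_t)-\mu^*(x_t))^2\le\varpi^2$, where $\varpi\ge1/n$.

*Remark 3.3.* In [1], mixing is defined through pairs of observations and $\mu^*$ need not be bounded. Our more restrictive assumptions strengthen the lower bounds.

An *$M$-lag forecaster* is any conditional density $\hat p(\cdot\mid y'_{-M:-1})$ constructed from $D_n$. Here $y'$ is an independent copy of the series. Let $p^*$ and $p_\beta$ be the conditional normal densities with means $\mu^*$ and $\mu_\beta$ and unit variance. With $d_0^2(f,g)=\int(\sqrt f-\sqrt g)^2$, the loss of [1] is
$$
d^2(\hat p,p^*)=\mathbb E_{y'}\,d_0^2\big(\hat p(\cdot\mid y'_{-M:-1}),\,p^*(\cdot\mid y'_{-R:-1})\big).
$$
Let $\mathcal P$ be the class defined by Assumptions 3.1 and 3.2 with $\varpi=1/n$. Define $\mathfrak R(M)=\inf_{\hat p}\sup_{\mathcal P}\mathbb E\,d^2(\hat p,p^*)$, where the infimum is over $M$-lag forecasters.

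### 3.1 Minimax Rates

The lower bounds require, for a sufficiently large constant $C$,
$$
H\ge C,\qquad r\ge C(H+\log^{3/2}n). \tag{1}
$$

**Theorem 3.4.** Suppose that (1) holds. For every $M$-lag forecaster, there is a one-dependent series in $\mathcal P$ such that, with probability at least $c$,
$$
d^2(\hat p,p^*)\ge c\min\Big\{1,\ \frac{r(R+H)\log(r/H)}{n}\cdot\frac{M}{M-R+1}\Big\}.
$$

Put $\Lambda=(R+H)\log n$ and $T=\lceil C(M+\log n)\rceil$, with $C$ as in Lemma C.1. For one-dependent series, one may take $T=M+2$ instead.

**Theorem 3.5.** Under Assumptions 3.1 and 3.2, the forecaster of Section 4 satisfies
$$
\mathbb E\,d^2(\hat p,p^*)\le C\Big(\varpi^2+\frac{r\Lambda}{n}\cdot\frac{T}{M-R+1}\Big).
$$

Since $d^2\le2$, the two theorems give the following rate.

**Corollary 3.6.** Suppose that (1) holds, $M\ge\log n$, and $r/H\ge n^a$ for a fixed $a>0$. Then, with constants also depending on $a$,
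$$
\mathfrak R(M)\asymp\min\Big\{1,\ \frac{r(R+H)\log n}{n}\cdot\frac{M}{M-R+1}\Big\}.
$$
On the one-dependent subclass, the condition $M\ge\log n$ is unnecessary.

### 3.2 Posterior Consistency

Following [1], give the weights independent priors
$$
\beta_j\sim\lambda N(0,\sigma_1^2)+(1-\lambda)N(0,\sigma_0^2),\qquad \sigma_1=E_n,\quad 0<\sigma_0\le\delta/n, \tag{2}
$$
where $\delta=e^{-C_2\Lambda}$ and $C_2$ is the constant of Lemma A.1. When $M=R$, the ordinary posterior attains the rate of Theorem 3.5.

**Theorem 3.7.** Suppose that Assumptions 3.1 and 3.2 hold, $M=R$, and $\lambda=e^{-C_3T\Lambda}$ for a suitable constant $C_3$. If $\epsilon^2\ge Cr\Lambda T/n$, then
$$
\pi\big(d(p_\beta,p^*)\ge\epsilon\mid D_n\big)\le2e^{-n\epsilon^2/32}
$$
with probability at least $1-C/n-C\varpi^2/\epsilon^2$.

*Remark 3.8.* For fixed $R$ and $r/H\ge n^a$, Theorem 3.4 shows that the rate $rH\log n/n$ of [1] cannot be improved. With $R$ lags, the constant in that rate must be at least of order $R(1+R/H)$. In particular, no prior gives uniform consistency with $R$ lags when $R\ge\sqrt n$.

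### 3.3 Order Selection and Uncertainty Quantification

*Remark 3.9.* Suppose that a procedure discards all lags beyond $R$ with probability tending to one, uniformly over $\mathcal P$. Since Theorem 3.4 holds with probability bounded away from zero, its bound for $M=R$ applies to that procedure. For example, let $H$ be a large constant, $r\asymp n^{1/10}$ and $R\asymp n^{3/5}$. Every procedure that selects the order correctly has maximum risk bounded away from zero, whereas $\mathfrak R(2R)\asymp n^{-3/10}\log n$.

The same obstruction applies to prediction intervals, including those in Section 4 of [1]. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.10.** Suppose that (1) holds, $R\to\infty$, and $rR(R+H)\log(r/H)/n\to\infty$. Let $\hat I=\hat I(D_n,y'_{-R:-1})$ be any interval of length at most $F$. Then, for some one-dependent series in $\mathcal P$,
$$
P(y_0'\in\hat I)\le\tfrac12+\tfrac12\Phi(-F/2)+o(1).
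$$

For $F=8$, intervals of length $8$ therefore have worst-case limiting coverage below $50.01\%$, although the oracle $90\%$ interval has length $3.29$. In the example of Remark 3.9, the $2R$-lag forecaster is Hellinger consistent. The interval between its $5\%$ and $95\%$ quantiles thus has asymptotically the oracle coverage and length.

## 4 Computation

Let $s=M-R+1$ and $n_T=\lfloor n/T\rfloor$. Use the prior (2) with $\lambda=1/K$. The forecaster of Theorem 3.5 is constructed as follows.

- Extract the blocks $y_{iT-M:iT}$, $1\le i\le n_T$. Each contains $s$ complete regression pairs $(x_t,y_t)$.
- For $0\le i\le n_T$ and $0\le u<s$, update the prior using the pairs in the first $i$ blocks and the $u$ pairs $(x'_t,y'_t)$, $-u\le t<0$, in the test window. Let $\hat p_{i,u}$ be the resulting predictive density at $x_0'$.
- Return the average $\hat p$ of these $(n_T+1)s$ densities.

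The additional lags enter only through the second step, where they serve as training data. We make no claim that the required integrals can be evaluated in polynomial time.

## 5 A One-Dependent Example

Let $B=\lfloor c_1r\rfloor$ and $J=\lfloor c_1H\rfloor$ for a small constant $c_1$. Let $b=2^\kappa$ be the largest power of two not exceeding $\sqrt{r/H}$. Put
$$
\bar s=\min(s,R),\qquad N=B\kappa\max(R,J)\asymp r(R+H)\log(r/H),\qquad \tau=n^{-6}.
$$
The unknown parameter is a binary table $\theta(j,i,k)$, indexed by $1\le j\le B$, $1\le i\le2R+J$ and $0\le k<\kappa$.

**Letters.** Fix $q_1,q_2\in[1/(8n),1/4]$. A random letter equals

- $\mathrm{start}(j)$ with probability $q_1/B$, for each $1\le j\le B$;
- $\mathrm{stop}(g,k)$ with probability $q_2/(J\kappa)$, for each $0\le g<J$ and $0\le k<\kappa$;
- a blank otherwise.

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. $N(F,1)$. Choose functions $\ell$ and $V$ such that $\ell_t=\ell(|\xi_t|)$ is a random letter and $V_t=V(|\xi_t|)$ is independent of $\ell_t$ and uniform on $2^{-Q}\mathbb Z\cap[0,1)$. Here $Q=R+\lceil\log_2(1/\tau)\rceil$.

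**Addresses.** Within the times $t-R,\dots,t-1$, let $t_2$ be the last time of a stop, and let $t_1$ be the last time of a start before $t_2$. If these letters are $\mathrm{stop}(g,k)$ and $\mathrm{start}(j)$, set
$$
A_t=\big(j,\ t_2-t_1+g+[(t-1-t_2)\bmod\bar s],\ k\big).
$$
If either time does not exist, set $A_t=\varnothing$, with $\theta(\varnothing)=0$.

**The series.** Let $\chi$ be one-periodic, equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. Define
$$
m_t=\chi\Big(\sum_{i=1}^R2^{i-1}V_{t-i}\Big),\qquad \varsigma_t=m_t(-1)^{\theta(A_t)},\qquad y_t=\varsigma_t\xi_t. \tag{3}
$$
Write $\nu$ for the density of $\frac12N(F,1)+\frac12N(-F,1)$.

**Proposition 5.1.** For every table, the series (3) is one-dependent and satisfies Assumption 3.1. The signs $\varsigma_{t+1},\dots,\varsigma_{t+R}$ are i.i.d. uniform and independent of $(\xi_u)_{u\ne t}$. In particular, any $R$ consecutive observations are i.i.d. with density $\nu$.

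**Proposition 5.2.** Under (1), the functions $\ell$ and $V$ can be chosen so that the series (3) belongs to $\mathcal P$ for every table.

## 6 Discussion

We have determined how the rate of [1] must change with the order and the window. A lag can be irrelevant to the true conditional mean and still carry information about the unknown network. For this reason, the window that identifies the model differs from the window that forecasts best.

Some questions remain. Our bounds differ by logarithmic factors when $r/H$ is subpolynomial or $M<\log n$. The example uses expanding recurrences and weights of high precision. Both are allowed in [1], but contractive networks may admit faster rates. Finally, we do not know whether the ordinary RNN posterior run on $2R$ lags attains $\mathfrak R(2R)$ without the explicit update in Section 4.

# Appendix

## A Basic Facts about Sparse RNNs

**Lemma A.1.** Let $W=nE_n$. There is a constant $C_2$ such that, if $\|\beta\|_\infty,\|\beta'\|_\infty\le W$ and $\|\beta-\beta'\|_\infty\le\delta=e^{-C_2\Lambda}$, then
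$$
|\mu_\beta(x)-\mu_{\beta'}(x)|\le n^{-2}\max(1,\|x\|_\infty).
$$

*Proof.* Put $Y=\max(1,\|x\|_\infty)$ and assign level $h+u$ to $z_u^h$. A neuron of level $k$ reads only quantities of level $k-1$ and a bias. The activations are 1-Lipschitz and vanish at zero, so its magnitude is at most $Y(KW)^k$. The largest discrepancy $e_k$ between the networks at level $k$ satisfies
$$
e_k\le KWe_{k-1}+K\delta Y(KW)^{k-1}.
$$
Hence $e_k\le k\delta Y(KW)^k$. The output has level $R+H$, and $KW\le n^C$. ∎

We describe ReLU layers by short programs. A *signal* is a sequence $(w_u)_{u\le R}$ stored in two neurons $(\pm w_u)_+$. Copying it to the next layer takes $O(1)$ connections. An *instruction of size $m$* creates a signal
$$
w_u=\sum_{i=1}^mc_i(a_iw_{u-1}+l_{i,u})_+,\qquad w_0=0,
$$
where $l_{i,u}$ is an affine function of $O(1)$ existing signals at step $u$. One layer holds the $m$ positive parts, with recurrent weights $a_ic_{i'}$, and a second stores their sum. The cost is $O(m^2)$ connections, or $O(m)$ if all $a_i=0$. Our programs keep $O(1)$ signals at a time.

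We use the ramp $\rho(x)=(x/\tau+1)_+-(x/\tau)_+$, which equals $\mathbf 1\{x\ge0\}$ outside $(-\tau,0)$. Encode the table by
$$
\Theta_j=\sum_{i=1}^{2R+J}(2b)^{-i-1}\sum_{k<\kappa}2^k\theta(j,i,k).
$$

**Lemma A.2.** Suppose that the letters of a window are supplied through start and stop indicators, the value $\Theta_j$ at a start, and the values $g,k$ at a stop, with zeros elsewhere. Then $\theta(A_t)$ can be computed exactly at step $R$ with $O(J)$ layers and $O(Jb^2)$ connections.

*Proof.* Define
$$
D(w)=\sum_{i=1}^{b-1}\rho(2bw-i),\qquad S(w)=(2bw)_+-D(w).
$$
Every number $\sum_{i\ge1}d_i(2b)^{-i}$ with $d_i\in\{0,\dots,b-1\}$ is less than $1/2$. On such numbers, $D$ therefore returns the first digit and $S$ deletes it. Also $S(w)=0$ for $w\le0$.

For a signal $X$ in $[0,1]$ and a binary signal $e$, define
$$
\begin{aligned}
\mathrm{Run}(X,e):&\quad w_u=(X_u+e_u-1)_++S(w_{u-1}-e_u),\\
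\mathrm{Hold}(X,e):&\quad w_u=(X_u+e_u-1)_++(w_{u-1}-e_u)_+.
\end{aligned}
$$
Both load $X_u$ when $e_u=1$. Otherwise, Run deletes a digit and Hold keeps its value.

Let $e'$ and $e$ be the start and stop indicators. The instruction
$$
\iota_u=(\iota_{u-1}+1-\bar se_u)_+-\bar s(\iota_{u-1}+2-\bar s-\bar se_u)_+
$$
counts steps modulo $\bar s$ and resets to zero at each stop. Compute
$$
w^{(1)}=\mathrm{Run}(\Theta,e'),\qquad w^{(2)}=\mathrm{Hold}(w^{(1)},e),\qquad w^{(3)}=\mathrm{Run}\big(w^{(2)},(1-\iota)_+\big).
$$
Retain $g/J$ and $k/\kappa$ from the last stop using Hold. If $A_t=\varnothing$, then $w^{(3)}_R=0$. Otherwise, $w_R^{(3)}$ is $\Theta_j$ with $t_2-t_1+[(t-1-t_2)\bmod\bar s]$ digits deleted.

Starting from $w=w^{(3)}$, apply the nonrecurrent updates
$$
w\leftarrow S\big(w-(h-g)_+\big)+\big(w-(g-h+1)_+\big)_+,\qquad h=1,\dots,J-1.
$$
Update $h$ deletes a digit if $h\le g$ and does nothing otherwise. Now $\theta(A_t)$ is bit $k$ of $D(w_R)$. This is a function of the integer $\kappa D(w_R)+k<b\kappa$, so linear interpolation computes it with $O(b\kappa)$ connections. The total cost is $O(b^2+Jb+b\kappa)$. ∎

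**Lemma A.3.** There is an odd function $G$, a linear combination of $O(\log^{3/2}n)$ tanh units with weights $O(\sqrt{\log n})$, such that the law of $|G(\xi_0)|$ is within $\tau$ in total variation of the uniform law on $[0,1]$.

*Proof.* Extend $\nu$ to an entire function and set
$$
\tilde\nu(u)=\frac1\pi\int_{-\pi/2}^{\pi/2}\nu(u+\mathrm iv)\,dv .
$$
This function is real and even on $\mathbb R$. It satisfies $|\tilde\nu(u+\mathrm iv)|\le Ce^{-(|u|-F)^2/2}$ for real $u$ and $|v|\le1$. Its Fourier transform is that of $\nu$ multiplied by $\sinh(\pi\omega/2)/(\pi\omega/2)$. The reciprocal of this factor is the transform of $\frac12\operatorname{sech}^2$. Thus $\tilde\nu*\operatorname{sech}^2=2\nu$.

Put $h=1/\log n$ and $\Psi_y(u)=\tilde\nu(u)\operatorname{sech}^2(y-u)$. This function is analytic for $|\operatorname{Im}u|<\pi/2$. Poisson summation, with the Fourier integrals shifted to $\operatorname{Im}u=\pm1$, gives
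$$
\Big|h\sum_{j\in\mathbb Z}\Psi_y(jh)-2\nu(y)\Big|\le Ce^{-2\pi/h}\sum_\pm\int|\Psi_y(u\pm\mathrm i)|\,du.
$$
The integral of the right side over $y$ is $O(n^{-2\pi})$. Define
$$
G(y)=h\sum_{|jh|\le F+4\sqrt{\log n}}\tilde\nu(jh)\tanh(y-jh).
$$
The omitted terms contribute $O(n^{-8})$ in $L^1$, so $\int|G'-2\nu|\le\tau$.

The density of $|\xi_0|$ is $2\nu$ on $(0,\infty)$. For every Borel set $A$, change of variables gives $\int_0^\infty\mathbf 1_A(G)G'=\int_0^{G(\infty)}\mathbf 1_A$. By symmetry, $\int_0^\infty|G'-2\nu|\le\tau/2$, and hence $|G(\infty)-1|\le\tau/2$. So the law of $G(|\xi_0|)$ is within $\tau$ of uniform. Taking absolute values cannot increase this distance. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 5.1

The series is stationary. Since $|y_t|=|\xi_t|$, the sign $\varsigma_t$ is a function of $x_t$. Set $\mu^*(x_t)=F\varsigma_t$ and $\eta_t=\varsigma_t(\xi_t-F)$. Given $(\xi_u)_{u<t}$, the innovation is standard normal.

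Let $\mathcal G=\sigma(\ell_0,(\xi_u)_{u\ne0})$. Then $V_0$ is independent of $\mathcal G$, and all addresses are $\mathcal G$-measurable. For $1\le t\le R$, we have $m_t=\chi(2^{t-1}V_0+a_t)$ with $\mathcal G$-measurable $a_t$.

Take a nonempty $I\subseteq\{1,\dots,R\}$ with least element $t_0$. Adding $2^{-t_0}$ to $V_0$ modulo one preserves its law, reverses $m_{t_0}$, and leaves $m_t$ unchanged for $t_0<t\le R$. Consequently,
$$
\mathbb E\Big[\prod_{t\in I}\varsigma_t\ \Big|\ \mathcal G\Big]=0.
$$
This holds for every such $I$, so $\varsigma_{1:R}$ is uniform and independent of $\mathcal G$.

The future $(y_t)_{t\ge1}$ is a function of $\varsigma_{1:R}$ and $(\xi_t)_{t\ge1}$. The past $(y_t)_{t\le-1}$ is a function of $(\xi_t)_{t\le-1}$. They are therefore independent, which gives $\alpha_2=0$. ∎

### B.2 Proof of Proposition 5.2

**Choosing $\ell$ and $V$.** Partition $[0,1)$ into intervals $[a_i,a_{i+1})$, $i=0,1,\dots$, whose lengths are the letter probabilities. There are at most $n$ intervals, each of length at least $1/(8n^2)$. For $U=|G(y)|$, let $\tilde\ell$ be the letter of the interval containing $U$, and let $\tilde V=(U-a_i)/(a_{i+1}-a_i)$. Assign a dummy value if $U\ge1$. These are functions of $|y|$.

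By Lemma A.3, the finite-valued pair $(\tilde\ell,2^{-Q}\lfloor2^Q\tilde V\rfloor)$ has law within $\tau$ of the product law required in Section 5. Since $|\xi_0|$ has no atoms, we can reassign the excess mass of overrepresented values to underrepresented ones. This changes the pair on a set of probability at most $\tau$ and gives $(\ell,V)$ with exactly the required law.

**The network.** The first layer supplies $G(y)$, and hence $U$. The inputs required by Lemma A.2 are step functions of $U$, which we compute with the ramps $\rho(U-a_i)$. The variable $\tilde V$ equals the linear interpolant of $a_i\mapsto i$ minus $\sum_{i\ge1}\mathbf 1\{U\ge a_i\}$, and is computed likewise. This takes $O(B+J\kappa)$ connections.

Apply Lemma A.2 to obtain $o=\theta(A_t)$. Indexing the window by $u=1,\dots,R$, also compute
$$
\tilde z_u=(2\tilde z_{u-1}+\tilde V_u)_+-\sum_{i=1}^2\rho(2\tilde z_{u-1}+\tilde V_u-i).
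$$
Output $F(1-2|\rho(\tilde z_R-1/2)-o|)$, clipped to $[-F,F]$.

**Accuracy.** Outside an event of probability $R(n+2)\tau$, no coordinate of the window was reassigned and no $U$ lies in an interval $(a_i-\tau,a_i)$. The letters are then correct, and $0\le\tilde V_u-V_u<2^{-Q}$.

Let $z_u=(2z_{u-1}+V_u)\bmod1$, with $z_0=0$. Each $z_u$, $u\ge1$, is uniform on the grid. Outside a further event of probability $2(R+1)\tau$, all $z_u\le1-2\tau$ and $z_R\notin(1/2-2\tau,1/2)$. Induction then shows that every ramp is exact and
$$
0\le\tilde z_u-z_u\le(2^u-1)2^{-Q}<\tau.
$$
Since $m_t=\chi(z_R)$, the output equals $F\varsigma_t$. The mean squared error is thus at most $8F^2n^2\tau\le n^{-2}$.

**Size.** The program has $O(J)$ layers. After padding to depth $H$, it has $O(\log^{3/2}n+B+Jb^2+H)$ connections, all of magnitude at most $n^8$. We have $B+Jb^2\le2c_1r$. Choosing $c_1$ small, and then the constant in (1) large, gives Assumption 3.2. ∎

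### B.3 Proofs of Theorems 3.4 and 3.10

Draw $\theta$ uniformly. Generate the training and test series from this table and independent sequences $\xi,\xi'$. Let $\mathcal N$ be the event that $A_0'\ne\varnothing$ and that $A_0'$ differs from all of
$$
A_t\quad(1-R\le t\le n),\qquad A'_t\quad(-s<t<0). \tag{4}
$$

**Lemma B.1.** Given $D_n$, $y'_{-M:-1}$ and the event $\mathcal N$, the sign $\varsigma_0'$ is uniform.

*Proof.* Let $\mathcal H$ be generated by $\xi$, $\xi'_{-M:-1}$ and the $R$ signs $\varsigma'_{-M:-s}$. By Proposition 5.1, their joint law is the same for every table. Hence $\theta$ is independent of $\mathcal H$.

The addresses in (4), the address $A_0'$, and the corresponding signs $m_t,m'_t$ are $\mathcal H$-measurable. The observations are determined by $\mathcal H$ and the table entries at (4). On $\mathcal N$, the entry $\theta(A_0')$ remains a fair bit given all this information. ∎

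We next bound the probability that a fixed address $(j,i,k)$ occurs. This requires $\mathrm{start}(j)$ followed $\Delta<R$ steps later by $\mathrm{stop}(g,k)$, with $0\le i-\Delta-g<\bar s$. There are at most $\bar s\min(R,J)$ such pairs $(\Delta,g)$. Among any $4n$ possible start times, the probability of such an occurrence is at most
$$
4n\bar s\min(R,J)\,\frac{q_1}{B}\,\frac{q_2}{J\kappa}=\frac{4n\bar sRq_1q_2}{N}. \tag{5}
$$

*Proof of Theorem 3.4.* Choose
$$
q_1=\min\Big\{\frac1{8R},\frac N{n\bar s}\Big\},\qquad q_2=\frac1{8R}.
$$
These are admissible because $N\ge\bar s$, and they make (5) at most $1/2$.

Let $\mathcal E$ be the event that the test letters at times $-2R,\dots,-1$ are blank except for one start and one later stop, both in $[-R,-1]$. Then
$$
P(\mathcal E)=\binom R2q_1q_2(1-q_1-q_2)^{2R-2}\ge Rq_1/64.
$$
On $\mathcal E$, we have $A_0'\ne\varnothing$. For $-\bar s<t<0$, the address $A_t'$ is empty or differs from $A_0'$ through the term taken modulo $\bar s$.

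Every other address in (4) comes from training letters or, when $s>R$, from test letters in $[-M,-2R-1]$. These letters are independent of those determining $\mathcal E$ and $A_0'$. They offer at most $n+2R+M\le4n$ start times. By (5), $P(\mathcal N)\ge Rq_1/128$.

For any density $f$, the triangle inequality gives
$$
\tfrac12\sum_\pm d_0^2\big(f,N(\pm F,1)\big)\ge\tfrac12(1-e^{-F^2/2})>\tfrac16.
$$
Define $X=\mathbb E[d_0^2(\hat p,p^*)\mathbf 1\{A_0'\ne\varnothing\}\mid\theta,D_n]$, so that $X\le d^2(\hat p,p^*)$. Lemma B.1 yields $\mathbb EX\ge Rq_1/768$. A nonempty address requires a start in the window, so $X\le2Rq_1$. Therefore
$$
P(X\ge Rq_1/1536)\ge1/3072,
$$
and the same holds for some fixed table. Finally, $Rq_1=\min\{1/8,NR/(n\bar s)\}$ and $R/\bar s\ge M/(2s)$. ∎

*Proof of Theorem 3.10.* Here $s=1$. Put $\omega=\min\{R/4,(NR/n)^{1/4}\}$, which tends to infinity, and take $q_1=q_2=\omega/R$. An address exists whenever the first half of the window contains a start and the second half contains a stop. By (5),
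$$
P(\mathcal N^c)\le2e^{-\omega/3}+\frac{4n\omega^2}{NR}\to0.
$$
On $\mathcal N$, Lemma B.1 shows that $y_0'=\varsigma_0'\xi_0'$ has conditional density $\nu$. An interval of length at most $F$ lies at distance at least $F/2$ from one of $\pm F$. Its $\nu$-probability is thus at most $\frac12+\frac12\Phi(-F/2)$. The claimed bound holds on average over tables, and hence for some table. ∎

## C Proofs of the Upper Bounds

**Lemma C.1.** Under Assumption 3.1, there is a constant $C$ with the following property for $T=\lceil C(M+\log n)\rceil$. For every $t$, the joint law of the blocks $y_{t+iT-M:t+iT}$, $1\le i\le n$, is within $n^{-3}$ in total variation of the product of their marginals. For one-dependent series, $T=M+2$ suffices.

*Proof.* The last assertion is immediate. For the first, let $v$ be the density of $X=y_{1:R}$, and let $v_x$ be its density given $x_1=x$. Let $\eta_t$ be the residuals of $X$ computed from $x$. Changing $x$ to any $x'$ changes each conditional mean by at most $2F$, so
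$$
v_{x'}(X)\ge v_x(X)\exp\Big\{-\sum_{t=1}^R(2F|\eta_t|+2F^2)\Big\}.
$$
Averaging over $x'$ gives the same lower bound for $v(X)$. Integrating $v_x/v$ against $v_x$ then gives $\int v_x^2/v\le e^{CR}$.

For $A\in\sigma(y_t:t\ge R+k)$, put $\varphi(X)=P(A\mid X)-P(A)$. Then $\mathbb E\varphi^2\le\mathbb E|\varphi|\le2\alpha_k$. The Markov property and Cauchy–Schwarz give
$$
|P(A\mid x_1=x)-P(A)|=\Big|\int\varphi\,v_x\Big|\le(2e^{CR}\alpha_k)^{1/2}.
$$
This is at most $n^{-4}$, uniformly in $x$ and $A$, once $k\ge C(R+\log n)$. Apply this bound successively to the blocks. ∎

Let $\mathcal U=\{\|\beta-\beta^*\|_\infty\le\delta\}$. The prior (2) satisfies
$$
\pi(\mathcal U)\ge\Big(\frac{\lambda\delta}{10E_n}\Big)^r\big\{(1-\lambda)(1-e^{-n^2/2})\big\}^K.
$$
Also $\mathbb E\max(1,\|x_t\|_\infty)^2\le n^2$. For $\lambda\le1/K$, these facts and Lemma A.1 give
$$
-\log\pi(\mathcal U)\le Cr\{\Lambda+\log(1/\lambda)\},\qquad \sup_{\beta\in\mathcal U}\mathbb E(\mu_\beta(x_t)-\mu^*(x_t))^2\le4\varpi^2. \tag{6}
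$$

### C.1 Proof of Theorem 3.5

By Lemma C.1, we may treat the training blocks as independent at a cost of $2n^{-3}$ in risk. Append one more independent block and list all $m=(n_T+1)s$ regression pairs in order. Let $\hat p_k$ be the Bayesian predictive density for the $k$th response, given its covariate and the earlier pairs. Its true conditional density given this information is $p^*$.

The product of the predictive densities telescopes. Restricting the prior to $\mathcal U$ and applying Jensen's inequality and (6), we get
$$
\sum_{k=1}^m\mathbb E\,\mathrm{KL}(p^*\Vert\hat p_k)
=-\mathbb E\log\int\prod_{k=1}^m\frac{p_\beta}{p^*}(y_{(k)}\mid x_{(k)})\,\pi(d\beta)
\le Cr\Lambda+2m\varpi^2.
$$
By stationarity, the term for pair $u+1$ of block $i+1$ is the expected KL loss of $\hat p_{i,u}$. The function $d_0^2$ is convex and bounded by KL divergence. Hence
$$
\mathbb E\,d^2(\hat p,p^*)\le Cr\Lambda/m+2\varpi^2+2n^{-3}.
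$$
Since $m\ge ns/T$, the result follows. ∎

### C.2 Proof of Theorem 3.7

We may assume $\epsilon^2\le2$, and hence $T\le n$. Define
$$
\Delta_\beta(x)=(\mu_\beta(x)-\mu^*(x))\mathbf 1\{\|x\|_\infty\le n\},\qquad f_\beta=1-e^{-\Delta_\beta^2/8},
$$
$$
L_t(\beta)=\exp\sum_{u=1}^t\big\{\Delta_\beta(x_u)\eta_u-\Delta_\beta(x_u)^2/2\big\}.
$$
With probability at least $1-1/n$, all observations are bounded by $n$, and then $L_n$ is the likelihood ratio. Likewise, $d^2(p_\beta,p^*)\le2\mathbb Ef_\beta(x_1)+2/n$.

**The denominator.** Let bars denote averages under the prior conditioned on $\mathcal U$. Jensen's inequality gives
$$
\log\int L_n\,d\pi\ge\log\pi(\mathcal U)+\sum_t\overline\Delta(x_t)\eta_t-\tfrac12\sum_t\overline{\Delta^2}(x_t).
$$
By (6), the first sum is a martingale with variance at most $4n\varpi^2$, and the second has mean at most $4n\varpi^2$. Also $-\log\pi(\mathcal U)\le CrT\Lambda\le n\epsilon^2/64$. Chebyshev's and Markov's inequalities give
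$$
\int L_n\,d\pi\ge e^{-n\epsilon^2/32} \tag{7}
$$
outside an event of probability $C\varpi^2/\epsilon^2$.

**A partition.** Augment $\beta$ by the set $\gamma$ of coordinates drawn from $N(0,\sigma_1^2)$. Let $\mathcal B$ be the set where $|\beta_j|\le W$ for $j\in\gamma$ and $|\beta_j|\le\delta/2$ otherwise. Then
$$
\mathbb E\int_{\mathcal B^c}L_n\,d\pi=\pi(\mathcal B^c)\le Ke^{-n^2/8}.
$$
So this integral is at most $e^{-n\epsilon^2/16}$ with probability at least $1-1/n$.

For each $\gamma$, divide the corresponding part of $\mathcal B$ into at most $(3W/\delta)^{|\gamma|}$ boxes of sup-norm diameter at most $\delta$. Give such a box $\mathcal C$ the weight $\omega_{\mathcal C}=(3KW/\delta)^{-|\gamma|}$. For large enough $C_3$,
$$
\sum_{\mathcal C}\omega_{\mathcal C}\le(1+1/K)^K\le e,\qquad \pi(\mathcal C)\le\lambda^{|\gamma|}\le\omega_{\mathcal C}^{2T+2}.
$$
From now on, consider only boxes containing a point $\beta_{\mathcal C}$ with $d(p_{\beta_{\mathcal C}},p^*)\ge\epsilon$. Put $f_{\mathcal C}=f_{\beta_{\mathcal C}}$ and $S_{\mathcal C}=\sum_{t=1}^nf_{\mathcal C}(x_t)$. Then $\mathbb Ef_{\mathcal C}\ge\epsilon^2/4$.

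**Separation on the sample.** Split $1,\dots,n$ into residue classes modulo $T$, each of size at least $n/(2T)$. Since $0\le f_{\mathcal C}\le1$, we have $\mathbb Ee^{-f_{\mathcal C}}\le e^{-\mathbb Ef_{\mathcal C}/2}$. If the windows in one class were independent, its contribution $S'$ would thus satisfy $\mathbb Ee^{-S'}\le e^{-n\epsilon^2/(16T)}$.

Apply Markov's inequality at level $\omega_{\mathcal C}n^{-2}$ and sum over boxes. Transfer the resulting event to the actual series by Lemma C.1, and then sum over classes. With probability at least $1-4/n$, all boxes satisfy
$$
e^{-S_{\mathcal C}}\le(n^2/\omega_{\mathcal C})^Te^{-n\epsilon^2/16}. \tag{8}
$$

**The numerator.** Put $L_t^{\mathcal C}=\pi(\mathcal C)^{-1}\int_{\mathcal C}L_t\,d\pi$. Then
$$
L_t^{\mathcal C}/L_{t-1}^{\mathcal C}=g_t(y_t)/p^*(y_t\mid x_t),
$$
where $g_t$ is a mixture of unit-variance normal densities determined by the past. By Lemma A.1, their means are within $1/n$ of $\mu^*(x_t)+\Delta_{\beta_{\mathcal C}}(x_t)$. By convexity, $g_t$ is within Hellinger distance $1/n$ of the normal density with that mean. Cauchy–Schwarz now gives
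$$
\int\sqrt{g_tp^*}\le1-f_{\mathcal C}(x_t)+1/n\le e^{-f_{\mathcal C}(x_t)+1/n}.
$$
Successive conditioning yields $\mathbb E[(L_n^{\mathcal C})^{1/2}e^{S_{\mathcal C}}]\le e$. Thus
$$
Z:=\sum_{\mathcal C}\omega_{\mathcal C}(L_n^{\mathcal C})^{1/2}e^{S_{\mathcal C}}\le n
$$
with probability at least $1-e^2/n$. On this event and (8),
$$
\Big(\sum_{\mathcal C}\pi(\mathcal C)L_n^{\mathcal C}\Big)^{1/2}
\le\sum_{\mathcal C}\omega_{\mathcal C}^{T+1}(L_n^{\mathcal C})^{1/2}
\le Zn^{2T}e^{-n\epsilon^2/16}\le e^{-n\epsilon^2/32},
$$
because $n\epsilon^2\ge CT\log n$. Adding the contribution of $\mathcal B^c$ bounds the posterior numerator by $2e^{-n\epsilon^2/16}$. Dividing by (7) completes the proof. ∎
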